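# Anderson Acceleration in Hilbert Space with a Small Nonsmooth Term: A Second-Order Bound on the Convergence Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study local convergence of Anderson acceleration with bounded coefficients for a contraction with constant $c$ on a Hilbert space. The map is the sum of a smooth part and a nonsmooth part whose Lipschitz constant $\bar\sigma$ near the solution is sufficiently small. Bian, Chen, and Kelley bounded the r-factor by $c$ when $\bar\sigma=0$, and by $c+\bar\sigma^q$, $q<1$, otherwise. We prove that the bound $c$ survives for small positive $\bar\sigma$ if the Lipschitz constants of the two parts add up to at most $c$. Without that condition we prove the bound $c+O(\bar\sigma^2)$, and an example in $\ell^2$ shows that this order is optimal at every depth $m\ge2$. For Anderson(1) and for EDIIS, boundedness of the coefficients need not be assumed.

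**Key words.** Anderson acceleration, nonsmooth fixed-point problems, EDIIS, r-linear convergence, monotone operators

**AMS subject classifications.** 65H10, 65J15, 45G10

## 1. Introduction

In this paper we estimate how much a small nonsmooth term can slow Anderson acceleration [1] near a fixed point of a contraction.

Toth and Kelley [14] and Chen and Kelley [5] showed that, for smooth maps and bounded coefficients, the local convergence factor is at most the contractivity constant $c$. Bian, Chen, and Kelley [4] reached the same conclusion for maps with a nonsmooth part whose Lipschitz constant tends to zero at the solution. That hypothesis forces the map to be Fréchet differentiable at the solution. When the Lipschitz constant has a small positive limit $\bar\sigma$, their bound becomes $c+\bar\sigma^q$ with $q<1$.

We work in a Hilbert space, keep the bound on the coefficients, and take $\bar\sigma$ sufficiently small. We prove three things.

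1. If the Lipschitz constants of the smooth and nonsmooth parts add up to at most $c$, then the local r-factor is at most $c$ (Corollary 2.8). The map need not be differentiable at the solution.
2. In general the local r-factor is at most $c+O(\bar\sigma^2)$ (Corollary 2.9).
3. For every $c\in(0,1)$ and every depth $m\ge2$, an excess of order $\bar\sigma^2$ does occur in $\ell^2$ (Theorem 3.1).

The first two statements follow from a single nonasymptotic estimate, Theorem 2.3.

### 1.1. Notation and problem setting

Throughout, $X$ is a real Hilbert space and the problem is $u=G(u)$. We write $F(u)=G(u)-u$, $e=u-u^*$, and $B(\rho)=\{u:\|u-u^*\|\le\rho\}$.

*Assumption* 1.1. $G(u^*)=u^*$, and $G$ is Lipschitz continuous on $B(\bar\rho)$ with constant $c\in(0,1)$.

On this ball,
$$(1-c)\|e\|\le\|F(u)\|\le(1+c)\|e\|. \tag{1.1}$$

Let $F_k=F(u_k)$ and $f_k=\|F_k\|$. At step $k\ge0$, Anderson($m$) selects $m_k\le\min(m,k)$ and coefficients $\alpha_j^k$ with sum one, and forms
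$$\bar F_k=\sum_{j=k-m_k}^k\alpha_j^kF_j,\qquad u_{k+1}=\sum_{j=k-m_k}^k\alpha_j^kG(u_j).$$
The indices $k-m_k,\dots,k$ make up the *window*. The *ordinary* method chooses the coefficients to minimize $\|\bar F_k\|$. We take $u_0\ne u^*$, and if some $f_k$ vanishes the iteration stays at $u^*$. The *r-factor* is
$$r=\limsup_{k\to\infty}(f_k/f_0)^{1/k}.$$
By (1.1), the errors have the same r-factor. We put $\tilde c=(1+c)/2$.

*Assumption* 1.2. There is $M\ge1$ such that, for every $k$, the vector $\alpha^k$ minimizes $\|\sum_j\alpha_jF_j\|$ subject to $\sum_j\alpha_j=1$ and $\sum_j|\alpha_j|\le M$.

For the ordinary method this is the usual hypothesis that the coefficients are bounded [4, 5, 14]. Some control of the coefficients is needed when $m\ge2$ [10, Proposition S7.2]. The assumption holds by construction for EDIIS [9], which is the case $M=1$, and for the capped method of [10].

### 1.2. Previous results for nonsmooth maps

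The result we improve is the following. It is proved in [4] for Banach spaces, and it allows inexact minimization.

**Theorem 1.1** ([4, Theorems 2.2 and 2.3]). *Let Assumptions 1.1 and 1.2 hold. Suppose that $G=G_S^\rho+G_N^\rho$ for each small $\rho$, where the derivatives of the maps $G_S^\rho$ have a common modulus of continuity $\omega$, and $G_N^\rho$ has Lipschitz constant $\ell(\rho)$ on $B(\rho)$. Put $\bar\sigma=\limsup_{\rho\to0}\ell(\rho)$, and let $\|e_0\|$ be sufficiently small. If $\bar\sigma=0$, then $r\le c$. If $q\in(0,1)$ and $\bar\sigma$ is below a threshold depending on $c,m,M,q$, then $r\le c+\bar\sigma^q$.*

Bian and Chen [3] studied composite max problems. They showed that Anderson(1) and EDIIS(1) converge locally with any q-factor between $(2c-c^2)/(1-c)$ and $1$. They recovered the rate of the smooth theory by smoothing the map inside the algorithm; see also [11]. Barré, Taylor, and d'Aspremont [2] analyzed a constrained extrapolation scheme for Lipschitz perturbations of linear maps. The perturbation enters their bound at first order.

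Quartz, Liu, and De Sterck [13] proved that Anderson(1) converges globally for every contraction with $c<(3+2\sqrt5)/11$, and that this threshold is sharp. Without differentiability their bound on the r-factor is close to one. Local rates below $c$ are established in [7, 10, 13] for maps that are differentiable at $u^*$ and whose derivative satisfies further conditions.

Our proof uses three known ideas. The first is the gain of the optimization problem [6]. The second is that a run with little gain must nearly follow Picard iteration, which was observed for linear maps by Garner, Lerman, and Zhang [7] and developed by Lerman and Zhang [10]. The third is to keep track of the slack in the squared Lipschitz inequality, as in [13]. The new step is to show that gain and slack together absorb the first-order effect of the nonsmooth term.

## 2. Results based on a three-part splitting

We distinguish a nonsmooth term that is already counted in the constant $c$ from one that is not.

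*Assumption* 2.1. There are $\tau\in[0,c/2]$ and a nondecreasing function $\sigma\ge0$ on $(0,\bar\rho]$ such that, for each $\rho\in(0,\bar\rho]$,
$$G(u)=u^*+Ae+N(u)+R(u)\quad\text{on }B(\rho).$$
Here $A,N,R$ may depend on $\rho$, and

1. $A$ is linear and $\|A\|\le c-\tau$,
2. $N(u^*)=0$ and $N$ is Lipschitz continuous with constant $\tau$, and
3. $\|R(u)\|\le\sigma(\rho)\|e\|$.

We put $\sigma_*=\lim_{\rho\to0}\sigma(\rho)$ and $\nu=\tau+\sigma(\bar\rho)$. Reducing $\bar\rho$ brings $\nu$ as close to $\tau+\sigma_*$ as we wish. The Lipschitz constant of $R$ is not required to be small.

The assumption is easy to verify with $\tau=0$. Suppose that for each $\rho$ some linear map $A_0$ satisfies
$$\|G(u)-u^*-A_0e\|\le s(\rho)\|e\|\quad\text{on }B(\rho), \tag{2.1}$$
with $s$ nondecreasing. Then $\|A_0\|\le c+s(\rho)$. Taking $A=cA_0/(c+s(\rho))$ gives Assumption 2.1 with $\tau=0$ and $\sigma=2s$.

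We begin with a first-order estimate for one step.

**Lemma 2.1.** *Let Assumptions 1.1 and 2.1 hold and let $\rho\le\bar\rho$. Suppose that the iterates in the window lie in $B(\rho)$ and that $\sum_j|\alpha_j^k|\|e_j\|\le\rho$. Then $u_{k+1}\in B(\rho)$ and, for the splitting on $B(\rho)$,*
$$\|F_{k+1}-A\bar F_k\|\le\frac{2(\tau+\sigma(\rho))}{1-c}\sum_j|\alpha_j^k|f_j .$$

*Proof.* Contractivity gives $\|e_{k+1}\|\le c\sum_j|\alpha_j^k|\|e_j\|\le\rho$. Let $P=N+R$, $\bar e=\sum_j\alpha_j^ke_j$, and $\bar P=\sum_j\alpha_j^kP(u_j)$. Then
$$e_{k+1}=A\bar e+\bar P,\qquad \bar F_k=(A-I)\bar e+\bar P,\qquad F_{k+1}=(A-I)e_{k+1}+P(u_{k+1}).$$
Hence $F_{k+1}-A\bar F_k=P(u_{k+1})-\bar P$. Now use $\|P(u)\|\le(\tau+\sigma(\rho))\|e\|$ and (1.1). ∎

### 2.1. Anderson(1)

At depth one the coefficients are bounded automatically. The argument is adapted from [4, 14].

**Proposition 2.2.** *Let Assumptions 1.1 and 2.1 hold with $\nu\le(1-c)^3/16$, and let $\|e_0\|\le(1-c)^2\bar\rho/8$. Then ordinary Anderson(1) satisfies $f_{k+1}\le\tilde cf_k$ for all $k$, and Assumption 1.2 holds with $M=4/(1-c)$.*

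*Proof.* A step with $m_k=0$, in particular the first step, gives $f_{k+1}\le cf_k$. Suppose that $m_k=1$, that $f_k>0$, and that the claim holds for the earlier steps. The least squares solution satisfies
$$|\alpha^k_{k-1}|\le\frac{f_k}{\|F_k-F_{k-1}\|}\le\frac{f_k}{(1-\tilde c)f_{k-1}}\le\frac{\tilde c}{1-\tilde c}.$$
Therefore $\sum_j|\alpha_j^k|\le4/(1-c)$ and $\sum_j|\alpha_j^k|f_j\le4f_k/(1-c)$. By (1.1), Lemma 2.1 applies with $\rho=\bar\rho$. It gives $f_{k+1}\le(c+8\nu/(1-c)^2)f_k\le\tilde cf_k$. ∎

### 2.2. Arbitrary depth

We can now state our main theorem. Put
$$L=\frac{2M}{\tilde c^{\,m}(1-c)},\qquad \rho_k=L\tilde c^{\,k}\|e_0\|,\qquad\sigma_k=\sigma(\rho_k).$$

**Theorem 2.3.** *Let $c\in(0,1)$, $m\ge1$, and $M\ge1$. There are constants $K=K(c,m)$ and $\nu_0=\nu_0(c,m,M)\in(0,c/2]$ with the following property. Let Assumptions 1.1, 1.2, and 2.1 hold in a Hilbert space, with $\nu\le\nu_0$ and $L\|e_0\|\le\bar\rho$. Then the Anderson($m$) iterates stay in $B(\bar\rho)$, converge to $u^*$, and satisfy*
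$$f_n\le2c^n\exp\Big(K\sum_{k=0}^{n-1}\sigma_k(\sigma_k+\tau)\Big)f_0\qquad(n\ge0). \tag{2.2}$$
*In particular,*
$$r\le c\,\exp\big(K\sigma_*(\sigma_*+\tau)\big). \tag{2.3}$$

The proof separates two kinds of steps. A step that beats the factor $c$ by a fixed margin compensates for the first-order errors of the next few steps. In a long run without such a step, the optimization problem is well conditioned and a second-order estimate is available.

The hypotheses of the theorem are in force for the rest of this subsection. The letter $C$ and the symbol $O$ refer to constants that depend only on $c$ and $m$. We shall fix a small $\delta\in(0,1/2]$ first, and $\nu_0$ afterward.

Define an envelope for the residual norms by
$$V_0=f_0,\qquad V_{k+1}=\max\{f_{k+1},(1-\delta)cV_k\}.$$
Let $\mu=2M(2/c)^m\nu/(c(1-c))$. We require $\nu_0$ to be so small that $\mu\le\delta$ and $c(1+\mu)\le\tilde c$.

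**Lemma 2.4.** *For every $k$ we have $u_j\in B(\rho_k)$ for $\max(0,k-m)\le j\le k+1$. With $A$ taken from the splitting on $B(\bar\rho)$,*
$$\|F_{k+1}-A\bar F_k\|\le c\mu V_k,\qquad V_{k+1}\le c(1+\mu)V_k. \tag{2.4}$$

*Proof.* Suppose that the lemma holds for the steps before $k$. Then $f_j\le V_j\le\tilde c^{\,j}f_0$ for $j\le k$. By (1.1), $\|e_j\|\le\rho_k/M$ for $\max(0,k-m)\le j\le k$. Thus Lemma 2.1 applies both with $\rho=\rho_k$ and with $\rho=\bar\rho$.

The definition of the envelope gives $f_j\le(2/c)^mV_k$ in the window, which yields the first inequality in (2.4). The second follows because $\|\bar F_k\|\le f_k\le V_k$. ∎

This proves convergence. So far we have used neither the inner product nor any optimality beyond $\|\bar F_k\|\le f_k$. Using the splitting on $B(\rho_k)$ at step $k$, we therefore obtain $r\le c+CM(\tau+\sigma_*)$ in the Banach space setting of [4] as well.

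Call step $k$ a *drop* if $f_{k+1}\le(1-\delta)cV_k$. Call it *quiet* if neither it nor the preceding step, if there is one, is a drop. At a quiet step $V_k=f_k>0$ and $V_{k+1}=f_{k+1}$, and we measure the gain by
$$g_k=\big(1-\|\bar F_k\|^2/f_k^2\big)^{1/2}.$$
The vector $\bar F_k$ is the point of least norm in a convex set that contains $F_k$. Hence
$$\|F_k-\bar F_k\|\le g_kf_k. \tag{2.5}$$
By (2.4), a quiet step satisfies $(1-\delta)cf_k<f_{k+1}\le c\|\bar F_k\|+c\delta f_k$. Consequently,
$$\Big|\frac{f_{k+1}}{cf_k}-1\Big|\le\delta,\qquad g_k\le2\sqrt\delta,\qquad\|F_{k+1}-AF_k\|\le3\sqrt\delta\,f_k. \tag{2.6}$$

Next we introduce the slack. For pairs $\Delta=(D,E)$ and $\Delta'=(D',E')$ in $X\times X$, let
$$Q(\Delta,\Delta')=c^2\langle D,D'\rangle-\langle E,E'\rangle,\qquad Q(\Delta)=Q(\Delta,\Delta).$$
Put $\Delta_l=(u_l-u_{l-1},\,G(u_l)-G(u_{l-1}))$. Contractivity gives $Q(\Delta_l)\ge0$. When step $l-1$ is quiet, we set
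$$s_l=Q(\Delta_l)/(cf_{l-1})^2 .$$

Finally, for $k-m_k<l\le k$, let $Y_l=F_l-F_{l-1}$ and $\gamma_l^k=\sum_{j<l}\alpha_j^k$. Summation by parts gives
$$F_k-\bar F_k=\sum_l\gamma_l^kY_l,\qquad(\bar F_k,F_{k+1})=\Delta_{k+1}+\sum_l\gamma_l^k\Delta_l. \tag{2.7}$$
Both sides of the second identity equal $(u_{k+1},G(u_{k+1}))-\sum_j\alpha_j^k(u_j,G(u_j))$.

**Lemma 2.5.** *Let $\delta$ be sufficiently small, depending on $c,m,M$. If $k\ge m$ and steps $k-m,\dots,k$ are quiet, then*
$$\sum_l|\gamma_l^k|\le Cg_k,\qquad s_{k+1}\le C\sqrt\delta .$$

*Proof.* Scale all vectors so that $f_k=1$. By (2.6) and (1.1), the residuals and errors with indices $k-m,\dots,k+1$ are $O(1)$.

The form $H(x,x')=c^2\langle x,x'\rangle-\langle Ax,Ax'\rangle$ is positive semidefinite. By (2.6), $H(F_j,F_j)=O(\sqrt\delta)$ for $k-m\le j\le k$. The Cauchy–Schwarz inequality then gives $H(F_i,F_j)=O(\sqrt\delta)$ for $i,j$ in this range. Using (2.6) again,
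$$\langle F_{i+1},F_{j+1}\rangle=c^2\langle F_i,F_j\rangle+O(\sqrt\delta).$$
Iterating, we find for $j\le i$ in the window that
$$\langle F_i,F_j\rangle=c^{2(i-k)}\langle F_k,F_{k-i+j}\rangle+O(\sqrt\delta). \tag{2.8}$$
The index $k-i+j$ is also in the window.

Suppose first that $M>1$, and take $2\sqrt\delta\le M-1$. For $j$ in the window, both combinations $F_k\pm\sqrt\delta(F_j-F_k)$ are feasible. Their squared norms are therefore at least $1-g_k^2\ge1-4\delta$. Expanding gives $\langle F_k,F_j\rangle=1+O(\sqrt\delta)$.

By (2.8), $\langle F_i,F_j\rangle=c^{2(i-k)}+O(\sqrt\delta)$ for $j\le i$. So the Gram matrix of the vectors $Y_l$ differs by $O(\sqrt\delta)$ from the diagonal matrix with entries $(c^{-2}-1)c^{2(l-k)}$. For small $\delta$ its least eigenvalue is at least $(c^{-2}-1)/2$. The first claim now follows from (2.5) and (2.7).

Suppose next that $M=1$. The combination with the plus sign is still feasible, so $\langle F_k,F_j\rangle\ge1-C\sqrt\delta$. By (2.8), every convex combination $v$ of the window residuals with indices below $k$ satisfies $\|v\|^2\ge c^{-2}-C\sqrt\delta$. Thus $\|v-F_k\|\ge(c^{-1}-1)/2$ for small $\delta$.

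Let $a=1-\alpha_k^k$. If $a>0$, then $\bar F_k-F_k=a(v-F_k)$ for such a $v$, and (2.5) gives $a\le Cg_k$. Since $0\le\gamma_l^k\le a$, the first claim holds in this case too.

In both cases, (2.6) and (2.7) give
$$Q(\Delta_{k+1})=c^2\|\bar F_k\|^2-f_{k+1}^2+O(\sqrt\delta)=O(\sqrt\delta).\qquad∎$$

If $G$ were affine, $Q$ would satisfy the Cauchy–Schwarz inequality on increments of the graph of $G$. The next lemma measures the failure of that inequality. The last term in the estimate vanishes when $\sigma=0$, even if $\tau>0$.

**Lemma 2.6.** *Let $\Delta=(u-v,G(u)-G(v))$ and $\Delta'=(u'-v',G(u')-G(v'))$, where all four points lie in $B(\rho)\cap B(d)$ and $\rho\le\bar\rho$. Put $S=Q(\Delta)$, $S'=Q(\Delta')$, and $\sigma=\sigma(\rho)$. Then*
$$|Q(\Delta,\Delta')|\le C\Big(\sqrt{SS'}+d\sqrt{\sigma+\tau}\,\big(\sqrt S+\sqrt{S'}\big)+d^2\sqrt{\sigma(\sigma+\tau)}\Big).$$

*Proof.* Write $\Delta=(D,E)$ and $a=c-\tau\ge c/2$. The splitting on $B(\rho)$ gives $E=ax+\tau y+z$, where
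$$x=AD/a,\qquad\|x\|,\|y\|\le\|D\|\le2d,\qquad\|z\|\le2\sigma d .$$
If $\tau=0$ we take $y=0$.

Let $\hat S=c^2\|D\|^2-\|ax+\tau y\|^2$. Both $E$ and $ax+\tau y$ have norm at most $2d$, so
$$\hat S\le S+8\sigma d^2. \tag{2.9}$$
Since $a+\tau=c$, we have the identity
$$\hat S=ca(\|D\|^2-\|x\|^2)+c\tau(\|D\|^2-\|y\|^2)+a\tau\|x-y\|^2 ,$$
in which every term is nonnegative. Put $w=E-cx=\tau(y-x)+z$. The identity gives
$$c^2(\|D\|^2-\|x\|^2)\le2\hat S,\qquad c\|w\|\le(2\tau\hat S)^{1/2}+2\sigma d. \tag{2.10}$$

With the same notation for $\Delta'$,
$$Q(\Delta,\Delta')=c^2\big(\langle D,D'\rangle-\langle x,x'\rangle\big)-\langle w,E'\rangle-c\langle x,w'\rangle .$$
The first term is a positive semidefinite form in $D$ and $D'$, because $\|A/a\|\le1$. Its modulus is therefore at most $2(\hat S\hat S')^{1/2}$. The other two terms together have modulus at most $2cd(\|w\|+\|w'\|)$. Inserting (2.9) and (2.10) proves the lemma. ∎

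Call step $k$ *regular* if $k\ge2m$ and steps $k-2m,\dots,k$ are all quiet. Write $\vartheta_k=\sigma_k(\sigma_k+\tau)$.

**Lemma 2.7.** *There is $C_0=C_0(c,m)$ such that, if $\delta$ and $\nu$ are sufficiently small, depending on $c,m,M$, then every regular step satisfies*
$$\frac{f_{k+1}^2}{c^2f_k^2}\le1-\frac{s_{k+1}}2+C_0\nu\sum_{l=k-m+1}^ks_l+C_0\vartheta_k. \tag{2.11}$$
*Each $s_l$ in the sum is at most one.*

*Proof.* Let $s$ denote the sum. Lemma 2.5 applies at each of the steps $k-m,\dots,k$. It gives $s\le C\sqrt\delta\le1$ and $\sum_l|\gamma_l^k|\le Cg_k$.

Put $\Gamma=\sum_l\gamma_l^k\Delta_l$. Applying $Q$ to the second identity in (2.7), we obtain
$$\frac{f_{k+1}^2}{c^2f_k^2}=1-g_k^2-s_{k+1}-\frac{2Q(\Delta_{k+1},\Gamma)+Q(\Gamma)}{c^2f_k^2}. \tag{2.12}$$

By Lemma 2.4, (2.6), and (1.1), we may use Lemma 2.6 with $\rho=\rho_k$ and $d=Cf_k$. Note that $\sigma_k+\tau\le\nu$ and $\sqrt{\vartheta_k}\le\nu$. Hence the last fraction in (2.12) has modulus at most
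$$Cg_k\Big(\sqrt{s\,s_{k+1}}+\sqrt{\nu s_{k+1}}+\sqrt{\nu s}+\sqrt{\vartheta_k}\Big)+Cg_k^2(s+\nu).$$
By Young's inequality, this is at most
$$\tfrac12s_{k+1}+\tfrac12g_k^2+C_0(\nu s+\vartheta_k)+Cg_k^2(s+\nu).$$
For small $\delta$ and $\nu$ the final term is at most $g_k^2/2$. Substitution in (2.12) gives (2.11). ∎

*Proof of Theorem 2.3.* Fix $\delta$ as required by Lemmas 2.5 and 2.7. Then choose $\nu_0$ so that, for $\nu\le\nu_0$, all the earlier requirements hold and
$$mC_0\nu\le\tfrac12,\qquad(2m+2)(2\mu+mC_0\nu)\le2\delta. \tag{2.13}$$

Let $\lambda_k=2\log(V_{k+1}/(cV_k))$. We have three bounds for $\lambda_k$.

- At every step $\lambda_k\le2\mu$, by (2.4).
- At a drop $\lambda_k=2\log(1-\delta)\le-2\delta$.
- At a regular step $\lambda_k$ is at most the right side of (2.11) minus one.

Among steps $0,\dots,n-1$, let $n_d$ be the number of drops. Let $n_i$ be the number of steps that are not regular, drops included. If step $k\ge2m$ is not regular, then one of the steps $k-2m-1,\dots,k$ is a drop. Hence $n_i\le(2m+2)(n_d+1)$.

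Now sum the bounds over $k<n$. A given $s_l$ occurs with the coefficient $C_0\nu$ at most $m$ times, and only at steps $k\ge l$. If step $l-1$ is regular, its term $-s_l/2$ absorbs these occurrences, by (2.13). If step $l-1$ is not regular, they total at most $mC_0\nu$, and we charge this amount to step $l-1$. Therefore
$$\sum_{k<n}\lambda_k\le C_0\sum_{k<n}\vartheta_k+(2\mu+mC_0\nu)n_i-2\delta n_d\le C_0\sum_{k<n}\vartheta_k+2\delta .$$
Since $f_n\le V_n$ and $\exp(\delta)<2$, this proves (2.2) with $K=C_0/2$. Finally, $\sigma_k\to\sigma_*$, which gives (2.3). ∎

### 2.3. Two-part splittings

Our first corollary gives the conclusion $r\le c$ of Theorem 1.1 for a nonsmooth part whose Lipschitz constant need not vanish at the solution.

**Corollary 2.8.** *Let $G(u^*)=u^*$ and $G=G_S+G_N$ on $B(\bar\rho)$, where $G_S$ and $G_N$ have Lipschitz constants $c-\tau$ and $\tau$, and $c<1$. Suppose that $G_S$ is Fréchet differentiable at $u^*$, that Assumption 1.2 holds, and that $\tau<\nu_0(c,m,M)$. If $\|e_0\|$ is sufficiently small, then $r\le c$. If, in addition, the Taylor remainder of $G_S$ at $u^*$ is $O(\|e\|^{1+\theta})$ for some $\theta>0$, then $f_n/c^n$ is bounded.*

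*Proof.* Take $A=G_S'(u^*)$ and $N=G_N-G_N(u^*)$, and let $R$ be the Taylor remainder. Then $\sigma_*=0$, and Theorem 2.3 applies after $\bar\rho$ is reduced. Under the additional hypothesis, $\sum_k\sigma_k<\infty$. ∎

The second corollary concerns the whole class of maps in Theorem 1.1.

**Corollary 2.9.** *Let Assumptions 1.1 and 1.2 hold, and let $G$ have a splitting as in Theorem 1.1 with $\bar\sigma<\nu_0(c,m,M)/2$. If $\|e_0\|$ is sufficiently small, then*
$$r\le c\exp(4K\bar\sigma^2)=c+O(\bar\sigma^2).$$

*Proof.* Condition (2.1) holds with $A_0=(G_S^\rho)'(u^*)$ and $s(\rho)=\sup_{t\le\rho}(\omega(t)+\ell(t))$. Thus $\tau=0$ and $\sigma_*=2\bar\sigma$. Reduce $\bar\rho$ and apply (2.3). ∎

Both corollaries apply to EDIIS with $M=1$. By Proposition 2.2, they also apply to ordinary Anderson(1) with no hypothesis on the coefficients, once we take $M=4/(1-c)$ and $\nu_0\le(1-c)^3/16$.

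Theorem 2.3 adds information even when $\tau=\sigma_*=0$. In that case (2.2) shows that $f_n/c^n$ is bounded whenever $\int_0^{\bar\rho}\sigma(t)^2\,dt/t<\infty$.

## 3. Examples

We first apply the theory to substitution operators. We then show that the exponent two in Corollary 2.9 cannot be increased for $m\ge2$.

### 3.1. Substitution operators with a degenerate solution

Let $X=L^2(\Omega)$ for a finite measure, which we denote by $|\cdot|$. This includes a grid of $n$ points with weights $1/n$.

Corollary 2.8 covers maps of the form $G(u)=G_S(u)+\tau\max(u,0)$ with small $\tau$. It puts no restriction on the set where $u^*$ vanishes. If that set has positive measure and $\tau>0$, then $G$ is not even Gâteaux differentiable at $u^*$.

Next consider the maps of [4, section 3.1],
$$G(u)(x)=\beta\big(G_I(u)(x)+b(x)\big).$$
Let $\beta:\mathbb R\to\mathbb R$ have Lipschitz constant $L_\beta$. Let $G_I:L^2\to L^\infty$ have Lipschitz constant $L_I$ and be Fréchet differentiable at $u^*$. Put $w=G_I(u^*)+b$, and let $\Omega_0$ be the set of $x$ for which $\beta$ is not differentiable at $w(x)$.

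Define $A_0e$ to be $\beta'(w)G_I'(u^*)e$ off $\Omega_0$ and zero on $\Omega_0$. Off $\Omega_0$, the functions
$$\sup_{0<|t|\le\rho}\big|\beta(w+t)-\beta(w)-\beta'(w)t\big|/|t|$$
are bounded by $2L_\beta$ and tend to zero pointwise as $\rho\to0$. They therefore tend to zero in $L^2$, and $G(u)-u^*-A_0e$ is $o(\|e\|)$ in $L^2(\Omega\setminus\Omega_0)$. On $\Omega_0$ this remainder is bounded pointwise by $L_\beta L_I\|e\|$.

Thus (2.1) holds with $s(\rho)\to L_\beta L_I|\Omega_0|^{1/2}$. If Assumptions 1.1 and 1.2 hold, and $|\Omega_0|$ and $\|e_0\|$ are sufficiently small, then
$$r\le c\exp\big(4KL_\beta^2L_I^2|\Omega_0|\big).$$
Consider grids on which $c$, $M$, $L_\beta$, $L_I$, and the number of degenerate points are fixed. The bound is then $c+O(1/n)$, whereas the analysis in [4, section 3.1.1] gives $c+O(n^{-q/2})$ with $q<1$.

### 3.2. A contraction for which the quadratic loss occurs

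**Theorem 3.1.** *For every $c\in(0,1)$ there are $\kappa,\bar\sigma_0>0$ with the following property. For each $\bar\sigma\in(0,\bar\sigma_0]$ there is a map $G=cU+G_N$ on $\ell^2$ such that $G(0)=0$, $U$ is an orthogonal operator, $G$ is $c$-Lipschitz, and $G_N$ is $\bar\sigma$-Lipschitz. Moreover, there are initial iterates arbitrarily close to $0$ from which, for every $m\ge2$, ordinary Anderson($m$) with $m_k=\min(m,k)$ has unique coefficients, satisfies $\sum_j|\alpha_j^k|\le2$, and has*
$$r\ge c+\kappa\bar\sigma^2 .$$

We prescribe the iteration first and construct the map afterward, in the spirit of the GMRES examples in [8]. The orbit is a perturbation of one on which Anderson acceleration reproduces Picard iteration. Such orbits are studied for linear maps in [10]. To pass from the orbit to a map, we use Minty's correspondence between monotone and nonexpansive maps [12].

*Proof.* We work in $\ell^2(\mathbb Z)$ with standard basis $v_l$ and the shift $Uv_l=v_{l+1}$. Let $\varepsilon>0$ be small. In this proof the constants in $O(\cdot)$ depend only on $c$ and are uniform in all indices.

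*Step 1: The orbit.* Put $y=c^{-2}-1$ and
$$p_k=\varepsilon\quad(k\ge1),\qquad q_k=2c(-1)^k\varepsilon\quad(k\ge2),\qquad p_0=q_0=q_1=0.$$
Terms with a zero coefficient are omitted below. For $k\ge0$ define
$$\zeta_k=p_{k+1}^2+c^{-2}q_{k+1}^2+2(p_k+q_k)p_{k+1}+2c^{-2}q_kq_{k+1},$$
$$a_0=1,\qquad a_{k+1}=c^2a_k\big(1-y\zeta_k-y\varepsilon^2/2\big).$$
For small $\varepsilon$ we have $c^2/2\le a_{k+1}/a_k\le\tilde c^{\,2}$. For $k\ge2$ we have $\zeta_k=\varepsilon^2(4c(-1)^k-1)$, so $a_{k+2}/a_k$ is a constant of the form $c^4(1+y\varepsilon^2+O(\varepsilon^4))$. Therefore
$$\lim_{k\to\infty}a_k^{1/(2k)}=c\big(1+y\varepsilon^2/4+O(\varepsilon^4)\big). \tag{3.1}$$

For $l\ge1$ let $\eta_l=(a_{l-1}-a_l)^{1/2}$, so that $\eta_l^2=ya_l(1+O(\varepsilon^2))$. Define
$$\bar F_k=\sum_{l>k}\eta_lv_l .$$
Then $\langle\bar F_i,\bar F_j\rangle=a_{\max(i,j)}$. Define $F_k$, with $Y_k=F_k-F_{k-1}$, and pairs $\Delta_k=(D_k,E_k)$ recursively by
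$$\bar F_k=F_k-p_kY_k-q_kY_{k-1},\qquad(\bar F_k,F_{k+1})=\Delta_{k+1}+p_k\Delta_k+q_k\Delta_{k-1}\qquad(k\ge0). \tag{3.2}$$
By induction, $F_k$ and $\Delta_k$ are $O(\sqrt{a_k})$, and $E_k-D_k=Y_k$.

Set $(u_k,G_k)=-\sum_{l>k}\Delta_l$. Then $G_k-u_k=F_k$, and (3.2) gives
$$u_{k+1}=(1-p_k)G_k+(p_k-q_k)G_{k-1}+q_kG_{k-2}.$$
The same three coefficients combine $F_k,F_{k-1},F_{k-2}$ into $\bar F_k$. Their moduli sum to at most $2$ for small $\varepsilon$.

Let $h_k=F_k-\bar F_k$. Then $h_0=0$ and
$$h_k=p_kY_k+q_kY_{k-1},\qquad Y_k=-\eta_kv_k+h_k-h_{k-1}. \tag{3.3}$$
Hence $h_k$ and $Y_k$ lie in the span of $v_1,\dots,v_k$, and $\langle Y_k,v_k\rangle=-\eta_k/(1-\varepsilon)\ne0$. So $Y_1,\dots,Y_k$ are linearly independent and orthogonal to $\bar F_k$.

It follows that the coefficients above, padded with zeros, are the unique least squares coefficients at every depth $m\ge2$. Thus $(u_k)$ is the Anderson($m$) sequence of any map that satisfies $G(u_k)=G_k$ for all $k$.

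*Step 2: Two inequalities along the orbit.* Put $b_{ij}=Q(\Delta_i,\Delta_j)$ for $i,j\ge1$. We show that, for small $\varepsilon$,
$$b_{jj}\ge0,\qquad\sum_{i=j+1}^kb_{ij}\ge0\quad(k>j). \tag{3.4}$$

We use the weighted norm $|h|_1=\sum_{l\ge1}\eta_l|\langle h,v_l\rangle|$. Let $h_k^0=-p_k\eta_kv_k-q_k\eta_{k-1}v_{k-1}$, so that $|h_k^0|_1=O(\varepsilon a_k)$. By (3.3),
$$|h_k-h_k^0|_1\le3\varepsilon\big(|h_k|_1+|h_{k-1}|_1+|h_{k-2}|_1\big),$$
where $h_{-1}=0$. Induction gives
$$|h_k|_1=O(\varepsilon a_k),\qquad|h_k-h_k^0|_1=O(\varepsilon^2a_k). \tag{3.5}$$
In particular, $\langle h_k,v_l\rangle=O(\varepsilon a_k/\eta_l)=O(\varepsilon\eta_l)$ for $1\le l\le k$. Consequently, for $i\ge j$,
$$\langle h_i,h_j\rangle=O(\varepsilon^2a_i),\qquad\|h_i\|^2=ya_i\big(p_i^2+c^{-2}q_i^2+O(\varepsilon^3)\big).$$
We note for later use that $\|F_k\|^2=a_k(1+O(\varepsilon^2))$.

Let $W_{ij}=Q\big((\bar F_{i-1},F_i),(\bar F_{j-1},F_j)\big)$. For $i\ge j\ge1$,
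$$W_{ij}=c^2a_{i-1}-a_i-\langle h_i,\bar F_j\rangle-\langle h_i,h_j\rangle .$$
Since $\langle h_i,\bar F_i\rangle=0$ and $|\langle h,\bar F_j\rangle|\le|h|_1$, we obtain
$$W_{ii}=ya_i\big(\zeta_{i-1}+\varepsilon^2/2-p_i^2-c^{-2}q_i^2+O(\varepsilon^3)\big),$$
$$W_{ij}=ya_i\big(p_i+c^{-2}q_i\mathbf 1_{i\ge j+2}+O(\varepsilon^2)\big)\qquad(i>j).$$

By (3.2), $W_{ij}-b_{ij}$ is a combination, with coefficients $O(\varepsilon)$, of the entries $b_{i'j'}$ with $i-2\le i'\le i$, $j-2\le j'\le j$, and $(i',j')\ne(i,j)$. Induction on $i+j$ gives $b_{ij}=O(\varepsilon a_{\max(i,j)})$. It follows that
$$b_{ij}=ya_i\big(p_i+c^{-2}q_i\mathbf 1_{i\ge j+2}+O(\varepsilon^2)\big)\qquad(i>j). \tag{3.6}$$
On the diagonal, (3.2), (3.6), and the definition of $\zeta_{i-1}$ give
$$b_{ii}=W_{ii}-2p_{i-1}b_{i,i-1}-2q_{i-1}b_{i,i-2}+O(\varepsilon^3a_i)=ya_i\big(\varepsilon^2/2+O(\varepsilon^3)\big)>0 .$$

By (3.6), an entry $b_{ij}$ with $i>j$ can be negative only if $i$ is odd and $i\ge j+2$. In that case
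$$b_{i-1,j}+b_{ij}\ge ya_{i-1}\varepsilon\big((1-c)^2+O(\varepsilon)\big)>0 .$$
Pairing each such entry with its predecessor proves (3.4).

*Step 3: Linear interpolation.* Put
$$x_k=\tfrac12(u_k+c^{-1}U^{-1}G_k),\qquad t_k=\tfrac12(u_k-c^{-1}U^{-1}G_k).$$
Our goal is a monotone map $T$ with Lipschitz constant $O(\varepsilon)$ and $T(x_k)=t_k$. We first find a linear map with these values.

For a sequence $(w_k)_{k\ge1}$, let $[w_k]$ be the linear map on $\ell^2(\mathbb N)$ whose $k$th column is $w_k/\sqrt{a_k}$. We use the fact that a matrix with entries $O(\tilde c^{\,|k-l|})$ has norm $O(1)$.

The map $Z=[\bar F_{k-1}]$ has entries $\eta_l/\sqrt{a_k}$ for $l\ge k$ and zeros elsewhere, so $\|Z\|=O(1)$. It is also bounded below uniformly in $\varepsilon$, because
$$\xi_l=\sqrt{a_l}\,\big((Z\xi)_l/\eta_l-(Z\xi)_{l-1}/\eta_{l-1}\big),$$
where the second term is absent for $l=1$.

We have $\eta_{l+1}/c=\eta_l(1+O(\varepsilon^2))$, and by (3.5) the entries of $[h_k]$ are $O(\varepsilon\tilde c^{\,|k-l|})$. Therefore $[c^{-1}U^{-1}F_k]=Z+O(\varepsilon)$ in operator norm.

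The second recurrence in (3.2) says that $Z=[D_k](I+P)$ and $[F_k]=[E_k](I+P)$. Here $P$ is strictly upper triangular, with two nonzero diagonals of size $O(\varepsilon)$. Thus $[D_k]$ and $[c^{-1}U^{-1}E_k]$ both equal $Z+O(\varepsilon)$, and
$$Z_x:=[x_k-x_{k-1}]=Z+O(\varepsilon),\qquad Z_t:=[t_k-t_{k-1}]=O(\varepsilon).$$

Let $J=(Z_x^*Z_x)^{-1}Z_x^*$, which has norm $O(1)$. Define
$$T_0=Z_tJ-(Z_tJ)^*(I-Z_xJ),$$
so that $\|T_0\|=O(\varepsilon)$. Let $\xi^k$ be the vector with entries $\xi^k_l=-\sqrt{a_l}\,\mathbf 1_{l>k}$. Then $x_k=Z_x\xi^k$ and $t_k=Z_t\xi^k$. Hence $Jx_k=\xi^k$ and $T_0x_k=t_k$.

For any $x$, with $\xi=Jx$,
$$\langle T_0x,x\rangle=\langle Z_t\xi,Z_x\xi\rangle=\sum_{i,j}\beta_{ij}\xi_i\xi_j,\qquad\beta_{ij}=\frac{b_{ij}}{4c^2\sqrt{a_ia_j}}=O(\varepsilon\tilde c^{\,|i-j|}). \tag{3.7}$$

*Step 4: A nonsmooth correction.* The map $T_0$ need not be monotone. We correct it by a term that vanishes on the orbit. With $\xi=Jx$, define affine maps $\phi,\psi$ into $\ell^2(\mathbb N)$ by
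$$\phi_j(x)=-\varepsilon^{1/2}\xi_j,\qquad\psi_j(x)=\varepsilon^{-1/2}\sum_{i>j}\beta_{ij}(\xi_i+\sqrt{a_i}).$$
Their linear parts $\Phi$ and $\Psi$ have norm $O(\varepsilon^{1/2})$. Since $\beta_{jj}\ge0$, (3.7) gives
$$\langle T_0x,x\rangle\ge-2\langle\Phi x,\Psi x\rangle. \tag{3.8}$$

Taking the minimum componentwise, set
$$T(x)=T_0x+2(\Phi+\Psi)^*\min(\phi(x),\psi(x)).$$
This map has Lipschitz constant $O(\varepsilon)$.

If $j>k$, then $\phi_j(x_k)>0$ and $\psi_j(x_k)=0$. If $j\le k$, then $\phi_j(x_k)=0$, while $\psi_j(x_k)$ is a positive multiple of $\sum_{i=j+1}^kb_{ij}$ and so is nonnegative by (3.4). The minimum therefore vanishes at every $x_k$. Hence $T(x_k)=t_k$, and $T(0)=0$ by continuity.

To check monotonicity, take two points $x,x'$ and put $d=x-x'$. Let $\chi_j$ be the difference between the values of $\min(\phi_j,\psi_j)$ at $x$ and at $x'$. Then $\chi_j$ lies between $(\Phi d)_j$ and $(\Psi d)_j$, so $(\chi_j-(\Phi d)_j)(\chi_j-(\Psi d)_j)\le0$. By (3.8),
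$$\langle T(x)-T(x'),d\rangle\ge2\sum_j\Big(\chi_j\big((\Phi d)_j+(\Psi d)_j\big)-(\Phi d)_j(\Psi d)_j\Big)\ge2\sum_j\chi_j^2\ge0 .$$

*Step 5: The contraction.* For small $\varepsilon$ the Lipschitz constant of $T$ is less than one, so $I+T$ is a bijection. Define $G$ by
$$G(x+T(x))=cU(x-T(x)).$$
Then $G(0)=0$ and $G(u_k)=G_k$. If $u=x+T(x)$ and $u'=x'+T(x')$, then
$$\|G(u)-G(u')\|^2=c^2\big(\|u-u'\|^2-4\langle T(x)-T(x'),x-x'\rangle\big)\le c^2\|u-u'\|^2 .$$

Monotonicity also gives $\|x-x'\|\le\|u-u'\|$. Hence $G_N(u)=G(u)-cUu=-2cUT(x)$ has Lipschitz constant at most $C_1\varepsilon$, where $C_1$ depends only on $c$. Choose $\varepsilon=\bar\sigma/C_1$. Since $\|F_k\|^2=a_k(1+O(\varepsilon^2))$, (3.1) gives $r\ge c+\kappa\bar\sigma^2$ with $\kappa=cy/(8C_1^2)$, provided $\bar\sigma$ is small.

It remains to obtain initial iterates arbitrarily near the solution for a single map. Take the Hilbert direct sum of the maps $u\mapsto G(nu)/n$, $n\ge1$. It has the same form and the same Lipschitz bounds, and it leaves each summand invariant. Started from $u_0/n$ in the $n$th summand, the iteration produces the sequence $u_k/n$. ∎

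Setting $\varepsilon=0$ in Step 1 gives an orbit of $G=(c-\tau)U+\tau U$ with $f_k=c^k$. So the factor $c$ in Corollary 2.8 cannot be lowered either.

## 4. Conclusions

We have studied Anderson acceleration with bounded coefficients near a fixed point of a contraction in Hilbert space. A sufficiently small nonsmooth term leaves the bound $r\le c$ intact when the Lipschitz constants of the two parts add up to at most $c$. For the full class considered by Bian, Chen, and Kelley, with $m\ge2$ and $M\ge2$, the worst local r-factor over all Hilbert spaces is $c+\Theta(\bar\sigma^2)$ as $\bar\sigma\to0$.

We have not computed the constants $K$ and $\nu_0$. Our lower bound does not cover depth one, EDIIS, or spaces of fixed finite dimension, although the upper bounds hold in all three cases.

## References

[1] D. G. Anderson, *Iterative procedures for nonlinear integral equations*, J. ACM, 12 (1965), pp. 547–560.

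[2] M. Barré, A. Taylor, and A. d'Aspremont, *Convergence of constrained Anderson acceleration*, arXiv:2010.15482, 2020.

[3] W. Bian and X. Chen, *Anderson acceleration for nonsmooth fixed point problems*, arXiv:2209.10336, 2022.

[4] W. Bian, X. Chen, and C. T. Kelley, *Anderson acceleration for a class of nonsmooth fixed-point problems*, SIAM J. Sci. Comput., 43 (2021), pp. S1–S20.

[5] X. Chen and C. T. Kelley, *Convergence of the EDIIS algorithm for nonlinear equations*, SIAM J. Sci. Comput., 41 (2019), pp. A365–A379.

[6] C. Evans, S. Pollock, L. G. Rebholz, and M. Xiao, *A proof that Anderson acceleration improves the convergence rate in linearly converging fixed-point methods (but not in those converging quadratically)*, SIAM J. Numer. Anal., 58 (2020), pp. 788–810.

[7] C. Garner, G. Lerman, and T. Zhang, *Improved convergence factor of windowed Anderson acceleration for symmetric fixed-point iterations*, arXiv:2311.02490, 2023.

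[8] A. Greenbaum, V. Pták, and Z. Strakoš, *Any nonincreasing convergence curve is possible for GMRES*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 465–469.

[9] K. N. Kudin, G. E. Scuseria, and E. Cancès, *A black-box self-consistent field convergence algorithm: One step closer*, J. Chem. Phys., 116 (2002), pp. 8255–8261.

[10] G. Lerman and T. Zhang, *When windowed Anderson acceleration converges faster*, arXiv:2610.30073, 2026.

[11] Z. Li and W. Bian, *A smoothing Anderson acceleration algorithm for nonsmooth fixed point problems with linear convergence*, arXiv:2412.07317, 2024.

[12] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J., 29 (1962), pp. 341–346.

[13] T. Quartz, J. Liu, and H. De Sterck, *On the global convergence of Anderson acceleration*, arXiv:2612.02735, 2026.

[14] A. Toth and C. T. Kelley, *Convergence analysis for Anderson acceleration*, SIAM J. Numer. Anal., 53 (2015), pp. 805–819.
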